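# Transporting difference-in-differences effects by cancelling indicators

Claude

*Autonomous unpublished manuscript*

## Abstract

Difference-in-differences (DID) recovers an average effect for the treated members of a study sample. Renson, Matthay and Rudolph showed that the covariate-specific DID contrast also identifies effects in an external target population, provided that unmeasured confounders do not modify the additive effect and that latent exchangeability and positivity conditions hold. We give a simpler proof of their theorem under the same assumptions. Let $R$ be the conditional treatment effect minus the DID contrast, and let $A$ and $S$ indicate treatment and sample membership. Parallel trends and homogeneity give $ASR=0$. The assumptions on selection allow $S$ to be cancelled from this equation, and the assumptions on treatment allow $A$ to be cancelled. Every identifying formula is then the statement that an average of $R$ is zero.

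***Keywords:*** difference-in-differences, transportability, identification, positivity

## 1 Introduction

Policy evaluations often compare the change in outcomes in an exposed group with the change in an unexposed group. When trends are parallel within levels of measured covariates, this difference-in-differences (DID) comparison identifies the average effect among treated study participants, even if outcome levels are confounded [1, 2]. The people affected by the next policy decision, however, may be neither treated nor in the study.

For randomized trials, a standard way to reach another population is to assume that conditional effects agree across populations and to standardize to the covariate distribution of the target [3]. Related conditions underlie methods that combine trials with external data [4]. Renson, Matthay and Rudolph [5] treated the corresponding problem for DID, where exchangeability is plausible only given an unmeasured confounder. Their main theorem identifies the population average treatment effect in the treated (PATT), in the untreated (PATU), and overall (PATE). Their proof, the only one we know of, is elementary. It derives each formula through its own chain of nested conditional expectations.

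This paper replaces those derivations with one equation, from which two binary factors are cancelled. The theorem and its assumptions belong to [5], and our contribution is the argument. Its basic move, replacing an indicator by its conditional probability, is the familiar calculation behind inverse probability weighting and propensity scores [6, 7]. Using positivity to combine statements of irrelevance is also familiar, from the intersection property of conditional independence [8]. Section 2 sets out the notation, Section 3 states the theorem and explains the argument, and Section 4 compares the two proofs. Complete proofs are in Appendix A.

## 2 Preliminaries

Let $S=1$ indicate the study sample and $S=0$ the target population. Each unit has baseline covariates $W$, unmeasured covariates $U$, a binary treatment $A$, and outcomes $Y_0$ and $Y_1$ before and after treatment. The variables $(S,A,W)$ are always observed, and the outcomes are observed when $S=1$. We write $Y_t(a)$ for the potential outcomes, which have finite means, and set
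$$\tau=Y_1(1)-Y_1(0),\qquad D=Y_1(0)-Y_0(0).$$

Relations between random variables hold almost surely, and "a function of $X$" means a variable almost surely equal to a measurable function of $X$. The events defining the estimands have positive probability. The distributions of $W$ and $U$ are arbitrary.

We keep the numbering of assumptions in [5]. Assumptions 6 and 7 of that paper play no part in its theorem and are omitted.

**Assumption 1.** (No interference) *A unit's potential outcomes do not depend on the treatments of other units.*

**Assumption 2.** (Treatment version irrelevance) *$Y_t=Y_t(A)$ for $t=0,1$.*

### 2.1 The contrast in the study sample

Three more conditions make up the usual DID design.

**Assumption 3.** (No anticipation) *$Y_0(0)=Y_0(1)=Y_0$.*

**Assumption 4.** (Positivity of treatment assignment) *$P(A=0\mid W,S)>0$ on $\{S=1\}$.*

**Assumption 5.** (Parallel trends) *$\mathbb E[D\mid W,A=1,S=1]=\mathbb E[D\mid W,A=0,S=1]$.*

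Fix any real-valued versions of the regressions $m_a(w)=\mathbb E[Y_1-Y_0\mid W=w,A=a,S=1]$, and call $\delta=m_1-m_0$ the DID contrast. Assumptions 1–5 give the classical identity [1, 2]
$$\mathbb E[\tau\mid W,A,S]=\delta(W)\quad\text{on }\{A=1,S=1\}.\tag{1}$$
For completeness, it is derived in Appendix A.2.

## 3 Identification of effects in the target population

### 3.1 Assumptions on the unmeasured covariates

Define the latent propensity scores
$$e=P(A=1\mid W,U,S),\qquad \pi=P(S=1\mid W,U,A).$$

**Assumption 8.** (Latent exchangeability of treatment) *$Y_t(a)\perp\!\!\!\perp A\mid W,U,S=1$ for all $t,a$.*

**Assumption 9.** (Latent positivity of treatment) *$0<e<1$ on $\{S=1\}$.*

**Assumption 10.** (Latent exchangeability of selection) *$Y_t(a)\perp\!\!\!\perp S\mid W,U,A$ for all $t,a$.*

**Assumption 11.** (Latent positivity of selection) *$\pi>0$.*

**Assumption 12.** ($U$-homogeneity) *$\mathbb E[\tau\mid W,U,A,S]=\mathbb E[\tau\mid W,A,S]$.*

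In [5], Assumption 11 asks for $\pi>0$ at the values of $(W,U,A)$ that occur in the target, that is, on $\{S=0\}$. This is the same condition, because $P(S=1,\pi=0)=\mathbb E[\pi I(\pi=0)]=0$ always holds.

### 3.2 Identification via cancellation

The following is Theorem 1 of [5].

**Theorem 1.** (Renson, Matthay and Rudolph) *Suppose that Assumptions 1–5 and 10–12 hold. Then*
$$\mathbb E[Y_1(1)-Y_1(0)\mid C]=\mathbb E[m_1(W)-m_0(W)\mid C]\tag{2}$$
*for $C=\{A=1,S=0\}$, which identifies the PATT. With Assumptions 8 and 9 added, (2) also holds for $C=\{S=0\}$ and $C=\{A=0,S=0\}$, which identifies the PATE and the PATU.*

Appendix A.1 contains the proof. It studies the error made by using the DID contrast in place of the fully conditional effect,
$$R=\mathbb E[\tau\mid W,U,A,S]-\delta(W).$$
This error is zero in the treated sample, which is to say that $ASR=0$. Each exchangeability assumption lets us replace one indicator in this product by its propensity score. The matching positivity assumption lets us divide by that score. Table 1 records the results.

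| Assumptions added to 1–5 and 12 | Factors cancelled | Equation | Effects identified |
|---|---|---|---|
| None | None | $ASR=0$ | Treated sample |
| 10, 11 | $S$ | $AR=0$ | Treated in either population |
| 8, 9 | $A$ | $SR=0$ | Sample, overall or by treatment group |
| 8–11 | $A$, then $S$ | $R=0$ | Either population, overall or by treatment group |

Table 1: Role of the assumptions in the proof

## 4 Discussion

The proof in [5] takes (1) as known and uses three chains containing twelve equalities. Two more chains, with eight equalities, give the overall and untreated effects in the sample. Starting from the same identity, the proof here uses two one-line conditioning identities, the first of them twice. All five formulas follow together. The same final line identifies the effect in any subgroup defined by $(W,A,S)$ on which $R$ vanishes.

The argument also removes some bookkeeping. In a chain of nested expectations, an inner regression computed in one subpopulation is averaged over another. Every substitution must therefore be valid under the outer distribution, and for the PATU this requires composing the positivity conditions. Here each step is an almost sure identity under a single distribution, and averaging happens only at the end. Since the versions of $m_0$ and $m_1$ were arbitrary, the proof also shows that the right side of (2) is finite and does not depend on that choice.

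The gain is in the economy of the argument, and the substantive assumptions are as demanding as before. Appendix A.3 shows that none of Assumptions 8–12 can simply be deleted, so every proof must draw on each of them.

## A Proofs of the identification results

Besides linearity and iterated expectation, we use one textbook rule [9, Section 4.1]: if $Z$ is a function of $X$, and $B$ and $BZ$ are integrable, then $\mathbb E[BZ\mid X]=\mathbb E[B\mid X]\,Z$. Below, $B$ is always an indicator and $BZ=0$, so integrability is automatic.

### A.1 Proof of Theorem 1

Let $R=\mathbb E[\tau\mid W,U,A,S]-\delta(W)$. Equation (1) and Assumption 12 give $ASR=0$.

By Assumption 10, applied to $Y_1(1)$ and $Y_1(0)$ separately, $R$ is a function of $(W,U,A)$. Hence
$$0=\mathbb E[ASR\mid W,U,A]=\pi AR,\tag{3}$$
and $AR=0$ by Assumption 11.

If Assumption 8 also holds, then in the same way $SR$ is a function of $(W,U,S)$. Hence
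$$0=\mathbb E[ASR\mid W,U,S]=eSR,\tag{4}$$
and $SR=0$ by Assumption 9. Now (3) holds with the factor $A$ deleted, so $R=0$.

In each case of the theorem, then, $R=0$ on $C$. Since $C$ is determined by $(A,S)$, averaging over $C$ gives (2). ∎

### A.2 The classical identity (1)

Assumptions 1–3 give $Y_1-Y_0=D+A\tau$, so
$$m_a(w)=\mathbb E[D\mid W=w,A=a,S=1]+a\,\mathbb E[\tau\mid W=w,A=a,S=1]$$
for almost every $w$ in the group $\{A=a,S=1\}$. By Assumption 4, a set of covariate values that is null in the untreated sample is also null in the treated sample. Both equations therefore hold for almost every $w$ in the treated sample. On subtracting them, the terms in $D$ cancel by Assumption 5, leaving (1). ∎

### A.3 None of Assumptions 8–12 can be deleted

These examples are not used in the proof. Let $W$ be constant, and let $A$ and $S$ be independent Bernoulli$(1/2)$ variables. Set $Y_0(0)=Y_0(1)=Y_1(0)=0$, $Y_1(1)=\tau$ and $Y_t=Y_t(A)$. Then Assumptions 1–5 hold and $\delta=\mathbb E[\tau\mid A=1,S=1]$. Each row of Table 2 satisfies all of Assumptions 8–12 except the one named, and in each row (2) fails.

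| Assumption violated | $U$ | $\tau$ | $\delta$ | True effect |
|---|---|---|---|---|
| 8 | Constant | $1-A$ | $0$ | PATU $=1$ |
| 9 | $A$ | $1-A$ | $0$ | PATU $=1$ |
| 10 | Constant | $1-S$ | $0$ | PATT $=1$ |
| 11 | $S$ | $1-S$ | $0$ | PATT $=1$ |
| 12 | Bernoulli$\{(2-S)/3\}$ given $(A,S)$ | $U$ | $1/3$ | PATT $=2/3$ |

Table 2: Failure of the identifying formula when one assumption is removed
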